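# Self-Stabilizing Distributed Interval Observers: Which Fusion Rules Recover from a False Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a distributed interval observer regains the true state after one of its bounds has been wrong. We study the resilient observer of Khajenejad, Brown and Martínez, in which neighbors intersect their intervals. Faults are transient, and the noise returns infinitely often to a fixed distance from its bounds. For linear plants, the smallest spectral radius in a finite matrix family is known to govern the widths. We show that the largest one governs recovery. We then characterize, for convex sets in any dimension, the memoryless fusion rules under which every bounded run on every linear plant recovers. On overlapping intervals, such a rule must return a superset of a weighted average of its inputs. For nonlinear plants, every coordinatewise memoryless rule that preserves identical inputs fails on some system. Finally, we give an observer that recovers under the original stability condition, given global Jacobian bounds and a common clock. On linear plants with a uniform noise margin, it is as tight as intersection up to any prescribed factor above one.

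## I. Introduction

Set-valued observers are used in safety-critical networks because their estimates are guaranteed to contain the state. The guarantee is proved by induction on time. One measurement outlier, corrupted packet or wrong initial box breaks the induction, and the proof then says nothing about any later time. A stable point observer forgets such an event. We ask when a network of interval observers does so too. In the terminology of Dijkstra [1], we ask whether the network is self-stabilizing.

*Literature review.* Khajenejad, Brown and Martínez designed distributed interval observers for linear plants [2] and for nonlinear plants with unknown inputs [3]. Their agents intersect the intervals they receive, which is never wider than averaging them [3, Proposition 4]. Li et al. [4] prove boundedness of intersection-based filters under collective detectability. Alanwar et al. [5] fuse zonotopes by weighted averages. The containment guarantees in these works presuppose correct initial sets.

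The closest work on false bounds is that of Cong, Wang and Zhou [6]. They show that a wrong initial set can make a centralized linear set-membership filter return the empty set. Their remedy discards the initial information on the observable states, and requires the measurements of a detectable system in one place. Relaxed intersections [7], [8] preserve containment under a bounded number of outliers, whereas our concern is restoring containment once it is lost.

For clock synchronization, Marzullo and Owicki [9] considered both intersecting intervals and copying the narrowest one, and discussed inconsistent servers. We know of no earlier characterization of the fusion rules that recover.

*Contribution.* Under the noise condition stated in the abstract, we obtain four results.

1) For linear plants that satisfy the stability condition of [3], we find the exact condition for intersection to recover. When it fails, one sufficiently displaced interval causes exponential divergence for every noise realization.

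2) Our main result is a necessary and sufficient condition for a memoryless, plant-independent fusion rule to correct all bounded runs on linear plants. It applies to any family of convex bodies. On overlapping intervals, the tightest such rules are exactly the averages. On pairs of ellipsoids, none is smaller than covariance intersection [10].

3) For the nonlinear class of [3], no coordinatewise rule of this kind that preserves identical inputs always gives both bounded widths and recovery.

4) With global Jacobian bounds and a common clock, we construct a self-stabilizing observer under the stability condition of [3]. It sends three intervals and one scalar per coordinate. On linear plants with noise margin $\mu$, it comes within any fixed factor $1+\varepsilon$ of intersection and recovers in $O(1/\mu)$ steps. An example shows that this order is optimal among all deterministic algorithms when $\varepsilon\le1$.

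## II. Preliminaries

*Notation.* Inequalities, maxima and absolute values are entrywise. We write $M^\oplus=\max(M,0)$ and $M^\ominus=M^\oplus-M$. The spectral radius of $M$ is $\rho(M)$, and $\operatorname{wd}X$ is the vector of side lengths of a box $X$.

Sums and differences of sets are taken pointwise. An *average* of $Y_1,\dots,Y_m$ is a set $\sum_j\theta_jY_j$ with $\theta_j\ge0$ and $\sum_j\theta_j=1$. A *body* is a compact convex set with nonempty interior. For a row vector $\phi$, let
$$h_X(\phi)=\max_{x\in X}\phi x,\qquad \omega_X(\phi)=h_X(\phi)+h_X(-\phi).$$

**Definition 1 (Exclusion Index).** For a body $X$ and $t\ge0$, let $X^t=X+t(X-X)=(1+t)X-tX$. The exclusion index of a point $x$ is
$$\nu(X,x)=\min\{t\ge0:\ x\in X^t\}.$$

For an interval, $\nu$ is the distance to $x$ divided by the width. For a box, it is the largest of these ratios over the coordinates. Enlarging $X$ cannot increase it. Outside $X$, the number $1+2\nu$ is the generalized Minkowski functional of approximation theory [11]. Since $X^t$ has support function $h_X+t\omega_X$,
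$$\nu(X,x)=\max_{\|\phi\|_2=1}\frac{(\phi x-h_X(\phi))^\oplus}{\omega_X(\phi)}.\tag{1}$$

**Proposition 1 (Yuan's Lemma [12]).** Let $M_1,M_2$ be symmetric matrices with $\max(z^\top M_1z,z^\top M_2z)\ge0$ for all $z$. Then $\theta M_1+(1-\theta)M_2\succeq0$ for some $\theta\in[0,1]$.

## III. Problem Formulation

As in [3], $N$ agents observe the plant
$$x_{k+1}=f(x_k,w_k)+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k.\tag{2}$$
Here $x_k\in\mathbb R^n$, the noises $w_k,v^i_k$ lie in known boxes, and the input $d_k$ is arbitrary. Agent $i$ hears the agents in a set $\mathcal N_i$ that contains $i$.

***The observer of [3].*** Under Assumptions 1 and 2 of [3], each agent can eliminate $d_k$. Once its gains are fixed, it obtains a model of the form
$$x_{k+1}=g^i(x_k,w_k)+\xi^i_k+\zeta^i_k.\tag{3}$$
The vector $\zeta^i_k$ is computed from local measurements. The term $\xi^i_k$ is linear in the noise, and $S^i$ denotes the smallest box containing its range. The map $g^i$ is $\tilde A^ix$ plus a nonlinear remainder. For a linear plant, the remainder is zero.

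The *local update*, which is Step i) of [3], maps a box $X$ to
$$P^i_k(X)=[g^i](X)+S^i+\zeta^i_k.$$
The box $[g^i](X)$ contains $g^i(x,w)$ for all $x\in X$ and all admissible $w$. For a linear plant, it is the smallest box containing $\tilde A^iX$, namely
$$[\tilde A^{i\oplus}\underline x-\tilde A^{i\ominus}\overline x,\ \ \tilde A^{i\oplus}\overline x-\tilde A^{i\ominus}\underline x].$$

The comparison matrix $\mathcal A^i$ of [3] is $|\tilde A^i|$ plus an entrywise bound on the Jacobian of the remainder. With a known vector $b^i\ge\operatorname{wd}S^i$, it satisfies
$$\operatorname{wd}P^i_k(X)\le\mathcal A^i\operatorname{wd}X+b^i,\qquad |g^i(x,w)-g^i(x',w)|\le\mathcal A^i|x-x'|.\tag{4}$$
The first inequality is the width estimate of [3], and the second is the mean value theorem. For linear plants, $\mathcal A^i=|\tilde A^i|$ and $b^i=\operatorname{wd}S^i$.

The *intersection observer* is
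$$X^i_{k+1}=\bigcap_{j\in\mathcal N_i}P^j_k(X^j_k).\tag{5}$$
It is computed by taking the largest lower bound and the smallest upper bound. For linear plants, these formulas remain defined if the bounds cross.

A set $X^i_k$ is *correct* if it contains $x_k$. The input intervals of [3] have no memory and are correct whenever the state boxes are, so we do not discuss them further.

**Assumption 1.** The Jacobian bounds hold on all of $\mathbb R^n$, and each $S^i$ has nonempty interior.

The first part is needed because a false box can lie anywhere. The second can be enforced by an arbitrarily small padding.

A *selection* $\sigma$ assigns a neighbor $j\in\mathcal N_i$ to each pair $(i,s)$ of an agent and a coordinate. We identify it with the matrix whose row $(i,s)$ is the unit vector indexed by $(j,s)$. Let $\mathcal A=\operatorname{diag}(\mathcal A^i)$, stack the $b^i$ into $b$, and put
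$$\underline\rho=\min_\sigma\rho(\sigma\mathcal A),\qquad \overline\rho=\max_\sigma\rho(\sigma\mathcal A).$$
These are the lower and joint spectral radii of the family $\{\sigma\mathcal A\}$ [13].

The stacked widths of (5) obey
$$e_{k+1}\le\sigma(\mathcal Ae_k+b)\quad\text{for every }\sigma.\tag{6}$$
They are therefore bounded above when $\underline\rho<1$, which is the stability condition of [3, Theorem 1]. A sufficient condition, called CPDN in [3], is that for each $(i,s)$ some $j\in\mathcal N_i$ has $(\mathcal A^j\mathbf1)_s<1$.

***Fault model.*** Faults may alter the agents' variables finitely many times. We count time from the last fault, so a fault amounts to an arbitrary initial condition.

**Definition 2 (Margin).** The margin $\mu_k$ is the smallest distance, over all $i$, from $\xi^i_k$ to the boundary of $S^i$. The noise is *non-extremal* if $\limsup_k\mu_k>0$.

Independent, identically distributed noise with a density is non-extremal almost surely.

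**Definition 3 (Self-Stabilization).** An observer is self-stabilizing if, for every initial condition, input and non-extremal noise, its widths are bounded and all its estimates are correct from some finite time on.

**Problem 1.** Determine which network updates are self-stabilizing, and design one that keeps the guarantees of (5).

Assumption 1 holds in all that follows.

## IV. Recovery under Memoryless Network Updates

### A. Intersection

Intersection keeps the most confident bound. Among true bounds this is the best one, and among false bounds it is the worst. A fault therefore replaces $\underline\rho$ by $\overline\rho$.

**Theorem 1 (Recovery Threshold).** Let the plant be linear and $\underline\rho<1$. The intersection observer is self-stabilizing if and only if $\overline\rho\le1$.

If $\overline\rho>1$, there are an agent, a coordinate and constants $c,C>0$ with the following property. Start from correct boxes of widths $e_0$, and translate that one interval by $\Delta$, where $|\Delta|\ge C(\|e_0\|_\infty+\|b\|_\infty)$. Then, for every noise, input and $k\ge1$, the state violates some bound by at least $c|\Delta|\overline\rho^{\,k}$.

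*Proof.* See Appendix A. ∎

Each agent may select itself, so $\overline\rho\ge\max_i\rho(\mathcal A^i)$. Recovery thus fails as soon as one agent would be exponentially unstable without its neighbors.

### B. Arbitrary Fusion Rules

One might hope to repair (5) with a fallback for empty intersections, or with sets richer than boxes. We treat these repairs together.

**Definition 4 (Fusion Rule).** Let $\mathcal K$ be a family of bodies in $\mathbb R^n$. A fusion rule is a map $\Phi$ from finite lists in $\mathcal K$ to $\mathcal K$. A *run* of $\Phi$ on a linear plant consists of sets in $\mathcal K$ with
$$Y^j_{k+1}\supseteq\tilde A^jX^j_k+S^j+\zeta^j_k,\qquad X^i_{k+1}=\Phi\big((Y^j_{k+1})_{j\in\mathcal N_i}\big),$$
where inputs are listed by the sender's label. The rule is *self-correcting* if every run with bounded diameters is correct from some finite time on, for every linear plant, graph and non-extremal noise.

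We do not assume that $\Phi$ is continuous or symmetric.

**Theorem 2 (Characterization of Self-Correcting Rules).** A fusion rule is self-correcting if and only if every output $X=\Phi(Y_1,\dots,Y_m)$ satisfies
$$\nu(X,x)\le\max_j\nu(Y_j,x)\quad\text{for all }x\in\mathbb R^n.\tag{7}$$
Equivalently, $\bigcap_jY_j^t\subseteq X^t$ for all $t\ge0$.

If (7) fails for one list of length $m$, then some linear plant with $m$ agents, a complete graph and no free gains has a constant incorrect run with zero noise. For boxes, this run uses exactly the local update of [3]. For $n=1$, the plant can also be chosen to satisfy CPDN.

*Proof.* See Appendix B. ∎

The case $t=0$ of (7) is the usual requirement that the output contain the intersection. Recovery demands the same after every common dilation.

The reason is that an affine map fixing $x$ can send a body into any other body that has a smaller index at $x$. If fusion ever raises the index, a suitable plant turns the output back into the inputs, and the error sustains itself.

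**Corollary 1.** Let $X$ be the output for the inputs $Y_1,\dots,Y_m$.

(a) Condition (7) implies $X-X\supseteq\bigcap_j(Y_j-Y_j)$.

(b) Condition (7) holds if $X$ contains an average of the inputs. For intervals with a common point, the converse is also true.

(c) For intervals, suppose that $Y_1$ is strictly narrower than the other inputs and that $X$ is no wider than $Y_1$. Then (7) forces $X=Y_1$. Conversely, the local update followed by copying a narrowest interval in each coordinate is self-stabilizing for every linear plant with $\underline\rho<1$.

(d) For ellipsoids $Y_j=\{x:(x-c_j)^\top Q_j(x-c_j)\le1\}$, condition (7) holds for every covariance intersection ellipsoid. This is the ellipsoid with matrix $Q=\sum_j\theta_jQ_j$ and center $c=Q^{-1}\sum_j\theta_jQ_jc_j$, for convex weights $\theta_j$. For $m=2$, every ellipsoid satisfying (7) contains a translate of one of these.

*Proof.* See Appendix C. ∎

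By (b), the advantage of intersection over averaging noted in [3] is incompatible with self-correction, whatever is done about empty intersections. The averaging step of [5], with nonnegative weights, satisfies (7).

By (a), two overlapping translates of a body cannot be fused into a smaller copy of that body. This excludes the shrinking factor in the classical ellipsoidal intersection formula [14].

**Remark 1.** The necessity in Theorem 2 is a worst-case statement. It does not cover rules that depend on the plant or on the receiving agent. For sets other than boxes, the prediction in the counterexample is an outer bound of our choosing. The constant run may be unstable, so the theorem does not give the probability of recovery under random noise.

### C. Nonlinear Plants

A nonlinear map can be flat on a false box and steep between that box and the state. A narrow interval then carries no evidence of being close to the truth, and even the rule in Corollary 1(c) fails.

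**Theorem 3 (No Universal Rule).** Let $\Phi$ be a fusion rule on intervals with $\Phi(J,\dots,J)=J$ for all $J$. There is a plant (2) with $n\le2$ and no free gains, satisfying CPDN, on which the local update followed by coordinatewise application of $\Phi$ is not self-stabilizing. On this plant, the local update returns the exact image of each box.

*Proof.* See Appendix D. ∎

## V. Self-Stabilizing Interval Observer Synthesis

Theorem 3 leaves open the option of sending more than one interval. We attach a *tag* to each interval and let the tags evolve by the comparison system, independently of the measurements.

The tags select an *anchor* box that recovers. Two copies of (5), restarted from the anchor in turn, then restore tightness. Restarting unstable framers from stable ones is an idea from observer bundles [15].

Fix an integer $\tau\ge1$, and assume that the agents share an uncorrupted clock. Agent $i$ stores a tag vector $q^i\ge0$, a nonempty anchor box $Z^i$ and two nonempty working boxes.

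***Step i) Anchor Update:*** Each agent $j$ sends $\mathcal A^jq^j_k+b^j$ and $P^j_k(Z^j_k)$. In each coordinate, agent $i$ picks a neighbor with the smallest tag. It copies that tag into $q^i_{k+1}$ and that interval into $Z^i_{k+1}$.

***Step ii) Working Update:*** Each working copy is updated by (5) and intersected with $Z^i_{k+1}$. An empty coordinate is replaced by the anchor's interval.

***Step iii) Restart and Output:*** At time $\ell\tau$, for $\ell\ge1$, working copy $\ell\bmod2$ is overwritten by the anchor. For $\ell\ge0$ and $\ell\tau\le k<(\ell+1)\tau$, the agent reports copy $(\ell+1)\bmod2$.

Each agent uses only its own model. None needs to know a stabilizing selection.

To compare tightness, let $E_k$ stack the one-sided errors $\overline x^i_k-x_k$ and $x_k-\underline x^i_k$ of the intersection observer. Let $E'_k$ stack those of the reported boxes.

**Theorem 4 (Self-Stabilizing Observer).** Suppose that $\underline\rho<1$. The plant may be nonlinear.

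(a) Steps i)–iii) are self-stabilizing. More precisely, there are $C>0$ and $\lambda\in(0,1)$, depending on the initial condition but not on $\tau$, the noise or the input, with the following property. If $\mu_{k_*}\ge C\lambda^{k_*}$ for some $k_*\ge1$, then all reported boxes are correct for $k\ge k_*+2\tau$.

(b) The limit superior of the reported widths is at most $(I-\sigma\mathcal A)^{-1}\sigma b$, for every $\sigma$ with $\rho(\sigma\mathcal A)<1$. This is the bound that (6) gives for intersection.

(c) Let the plant be linear, and start the anchors, the working copies and (5) from the same correct boxes. Then $E'_k\le E_k$ for $k<2\tau$. For $k\ge2\tau$,
$$\Big(1-\exp\Big(-\frac1R\sum_{l=k-\tau}^{k-1}\mu_l\Big)\Big)E'_k\le E_k,$$
where $R$ bounds the anchor widths and does not depend on $\tau$, the noise or the input.

*Proof.* See Appendix E. ∎

Suppose that $\mu_k\ge\mu>0$ for all $k$, and choose $\tau=\lceil(R/\mu)\ln(1+1/\varepsilon)\rceil$. Then (c) gives $E'_k\le(1+\varepsilon)E_k$ at all times. By (a), recovery from a given fault takes $2\tau+O(\log(1/\mu))$ steps. For fixed $\varepsilon$, this is $O(1/\mu)$ as $\mu\to0$.

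## VI. Illustrative Examples and Comparisons

Two examples compare Theorem 4 with arbitrary deterministic algorithms. These may have unlimited memory and access to the initial boxes and all measurements.

Both examples have a scalar state and two agents that hear each other. Agent 1 measures $y_k=x_k+v_k$ with $|v_k|\le3$ and proposes the interval $y_k+[-3,3]$. Agent 2 has no sensor and propagates the model. Thus $\mathcal A^1=0$, CPDN holds and $\underline\rho=0$.

### A. A Fault That Raises No Alarm

Let $x_{k+1}=2x_k+w_k$ with $|w_k|\le1$, so that $\overline\rho=2$. Suppose that the state and the noise are zero and that both agents hold $[1,3]$. The next estimate is
$$[-3,3]\cap[1,7]=[1,3].$$
The observer is wrong forever, although no intersection is ever empty. Here fusion raises the index from $1/6$ to $1/2$, in violation of (7). Copying the narrowest interval recovers within two steps.

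The same measurements arise from $x_k\equiv1$ and $w_k\equiv v_k\equiv-1$. On that run, $[1,3]$ is correct and its lower error is zero.

Consider any algorithm whose one-sided errors are within a constant factor of those of (5) on all correctly initialized runs. It must return lower bounds of at least $1$ on these measurements, so it is not self-stabilizing. Hence the dependence on the margin in Theorem 4(c) cannot be removed.

### B. A Lower Bound on the Recovery Time

Let $x_{k+1}=x_k+w_k$ with $w_k\in[0,1]$. Start from $[2,3]$ and fix $0<\mu\le1/2$. Consider two runs with $w_k\equiv\mu$:

- In the first, $x_k=2+\mu k$ and $v_k\equiv-2$.
- In the second, $x_k=\mu k$ and $v_k\equiv0$.

They have the same measurements, and both have margin $\mu$.

The first run is correctly initialized. On it, the lower bound of (5) is at least $2$, so the lower error is at most $\mu k$. An algorithm with at most twice that error returns a lower bound of at least $2-\mu k$. On the second run, this bound is false for all $k<1/\mu$. The order $1/\mu$ in Section V is therefore optimal for every fixed $\varepsilon\in(0,1]$.

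## VII. Conclusion and Future Work

On linear plants, a memoryless fusion rule corrects all bounded runs exactly when it never raises the exclusion index. On overlapping intervals, this permits averaging and nothing tighter. On nonlinear plants, no coordinatewise rule that preserves identical inputs is always self-stabilizing. Tags and restarts restore recovery under the stability condition of [3].

Two questions remain open: which rules recover almost surely under noise that fills its box, and what can be guaranteed when faults recur at a positive rate.

## Appendix

### A. Proof of Theorem 1

Put $\overline E^i_k=\overline x^i_k-x_k$ and $\underline E^i_k=x_k-\underline x^i_k$. These may be negative. Subtracting (3) from the update gives
$$\begin{aligned}
\overline E^i_{k+1}&=\min_{j\in\mathcal N_i}\big(\tilde A^{j\oplus}\overline E^j_k+\tilde A^{j\ominus}\underline E^j_k+\overline s^j_k\big),\\
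\underline E^i_{k+1}&=\min_{j\in\mathcal N_i}\big(\tilde A^{j\oplus}\underline E^j_k+\tilde A^{j\ominus}\overline E^j_k+\underline s^j_k\big).
\end{aligned}\tag{8}$$
Here $\overline s^j_k,\underline s^j_k\ge\mu_k\mathbf1$ are the distances from $\xi^j_k$ to the faces of $S^j$, and their sum is $b^j$.

Adding the two lines shows that (6) holds for the signed widths $e_k=\overline E_k+\underline E_k$. Let $M=\|e_0\|_\infty+\|b\|_\infty$. Since $\underline\rho<1$,
$$e_k\le C_1M\mathbf1\quad\text{for all }k.\tag{9}$$
All constants in this proof depend only on the matrices $\tilde A^i$ and the graph.

*The case $\overline\rho\le1$.* Let $u_k=\max(0,-\overline E_k,-\underline E_k)$. By (8),
$$u_{k+1}\le\big(\max_\sigma\sigma\mathcal Au_k-\mu_k\mathbf1\big)^\oplus.\tag{10}$$
Draw an arc $a\to a'$ whenever $(\sigma\mathcal A)_{aa'}>0$ for some $\sigma$. For a strongly connected component $K$, define $\mathcal M(v)=\max_\sigma(\sigma\mathcal A)_{KK}v$.

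We claim that $\mathcal M(v)\le v$ for some $v$ with $0<v\le\mathbf1$. This is trivial if $K$ has no internal arc. Otherwise $\mathcal M$ does not vanish on the unit simplex. Brouwer's theorem, applied to its normalization, gives $v$ in the simplex with $\mathcal M(v)=\lambda v$ and $\lambda>0$.

If $a\to a'$ within $K$ and $v_{a'}>0$, then $v_a>0$. Hence $v>0$. Rows are selected independently, so a single $\sigma$ attains the maximum in every row. Thus $\lambda$ is an eigenvalue of $(\sigma\mathcal A)_{KK}$, and $\lambda\le\overline\rho\le1$. This proves the claim.

Treat the components in order, beginning with those that have no outgoing arcs. Suppose that, from some time on, $u_k$ vanishes on all other components reachable from $K$. By (10), after that time $u_{K,k}\le tv$ implies $u_{K,k+1}\le(t-\mu_k)^\oplus v$. Non-extremal noise has $\sum_k\mu_k=\infty$, so $u_{K,k}$ also vanishes from some time on.

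By induction, all boxes are eventually correct. Together with (9), this proves self-stabilization.

*The case $\overline\rho>1$.* Choose $\sigma$ and an irreducible principal block $(\sigma\mathcal A)_{KK}$ of spectral radius $\overline\rho$. Let $p>0$ be its left Perron vector, with $p^\top\mathbf1=1$. Take a positive entry of this block, in row $(i,s)$ and column $(j,t)$. Then $j\in\mathcal N_i$ and $a=\tilde A^j_{st}\ne0$.

The set $\mathcal N_i$ contains some $j'\ne j$. Otherwise $\mathcal N_i=\{i\}$, and irreducibility puts $K$ inside the block of agent $i$. Then $\mathcal A^i$ has spectral radius above one and is a principal submatrix of every $\sigma\mathcal A$. This contradicts $\underline\rho<1$.

Translate interval $t$ of agent $j$ by $\Delta$. At time 1, in coordinate $s$, the proposal of $j$ contains $(x_1)_s+a\Delta$ and that of $j'$ contains $(x_1)_s$. Both have width $O(M)$, so $(e^i_1)_s\le C_2M-|a\Delta|$.

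Let $z_k=p^\top e_{K,k}$. By (6) and (9),
$$z_1\le C_3M-p_{(i,s)}|a\Delta|,\qquad z_{k+1}\le\overline\rho z_k+C_4M.$$
Therefore
$$z_k\le\overline\rho^{\,k-1}\Big(z_1+\frac{C_4M}{\overline\rho-1}\Big)\le-2c|\Delta|\overline\rho^{\,k}$$
whenever $|\Delta|\ge CM$, for suitable $c,C>0$. Some signed width is at most $z_k$, and one of its two one-sided errors is at most $z_k/2$. ∎

### B. Proof of Theorem 2

The two forms of (7) are equivalent by Definition 1.

*Sufficiency.* Consider a run with bounded diameters, and put $\nu_k=\max_i\nu(X^i_k,x_k)$. Choose $R,\beta>0$ such that
$$\omega_{X^j_k}(\phi\tilde A^j)\le R,\qquad \omega_{S^j}(\phi)\ge\beta$$
for all $j$, $k$ and unit $\phi$.

Let $W=\tilde A^jX^j_k+S^j+\zeta^j_k$ and $a=\omega_{X^j_k}(\phi\tilde A^j)$. By (1) and (3),
$$\begin{aligned}
\phi x_{k+1}-h_W(\phi)&=\big[\phi\tilde A^jx_k-h_{X^j_k}(\phi\tilde A^j)\big]+\big[\phi\xi^j_k-h_{S^j}(\phi)\big]\\
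&\le\nu_ka-\mu_k.
\end{aligned}$$
Also $\omega_W(\phi)\ge a+\beta$. The function $(\nu_ka-\mu_k)^\oplus/(a+\beta)$ is nondecreasing in $a$. Since $Y^j_{k+1}\supseteq W$, formulas (1) and (7) give
$$\nu_{k+1}\le\frac{(R\nu_k-\mu_k)^\oplus}{R+\beta}.$$
Thus $\nu_k\to0$ geometrically. Since $\limsup_k\mu_k>0$, there is a time with $R\nu_k\le\mu_k$. From the next time on, the index is zero.

*Necessity.* Suppose that $X=\Phi(Y_1,\dots,Y_m)$ and that
$$t=\nu(X,x)>\max_j\nu(Y_j,x).$$
Then $t>0$. Take a maximizer $\phi_0$ in (1) and put $\phi=-\phi_0/\omega_X(\phi_0)$. This gives
$$\phi(X-x)=[t,1+t].\tag{11}$$

Since $\nu(Y_j,x)<t$ and $0\in\operatorname{int}(Y_j-Y_j)$, the point $x$ lies in
$$\operatorname{int}Y_j^t=(1+t)\operatorname{int}Y_j-t\operatorname{int}Y_j.$$
Write $x=(1+t)p_j-tp'_j$ with $p_j,p'_j\in\operatorname{int}Y_j$, and let $z_j=p'_j-p_j$. Then
$$x+tz_j=p_j\in\operatorname{int}Y_j,\qquad x+(1+t)z_j=p'_j\in\operatorname{int}Y_j.\tag{12}$$

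Put $A^j=z_j\phi$. By (11), the set $x+A^j(X-x)$ is the segment $L_j$ from $p_j$ to $p'_j$. Choose a box $S^j$ with $0\in\operatorname{int}S^j$ and $L_j+S^j\subseteq Y_j$.

On the complete graph, consider the plant
$$x_{k+1}=d_k,\qquad y^j_k=-A^jx_k+d_k+v^j_k,\qquad -v^j_k\in S^j.\tag{13}$$
Here $H^j=I$, so the rank assumption of [3] holds vacuously and there are no free gains. The local model is $x_{k+1}=A^jx_k-v^j_k+y^j_k$.

Take $x_k\equiv d_k\equiv x$ and zero noise, which has a constant positive margin. If every agent holds $X$, the exact prediction of agent $j$ is $L_j+S^j\subseteq Y_j$. Hence $Y^j_k\equiv Y_j$ and $X^i_k\equiv X$ form a run. It is never correct, because $x\notin X$.

If $Y_j=[\underline y_j,\overline y_j]$ is a box, take
$$S^j=[\underline y_j-\min(p_j,p'_j),\ \overline y_j-\max(p_j,p'_j)].$$
Then $P^j_k(X)=Y_j$ exactly.

For $m\ge2$, the failure need not come from a lack of information. Condition (12) is open in $z_j$, so we may take $z_1\ne z_2$. Without noise, $y^1_k-y^2_k$ then determines $\phi x_k$, and $y^1_k$ in turn determines $x_{k+1}$.

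*CPDN for $n=1$.* We first arrange that some $Y_j$ is strictly closer to $x$ than $X$ is. If none is, then $\nu(Y_j,x)<t$ shows that every $Y_j$ is strictly wider than $X$. In that case every sufficiently distant point violates (7). Moreover, $Y_1$ extends beyond $X$ on one side, and we replace $x$ by a distant point on that side.

Now let $\delta=\operatorname{dist}(x,Y_j)<\operatorname{dist}(x,X)$. If $x\in\operatorname{int}Y_j$, take $z_j=0$. Otherwise take $z_j$ pointing toward $Y_j$, with $t|z_j|$ slightly larger than $\delta$. Then (12) holds because $\delta/t<\operatorname{wd}Y_j$. In both cases,
$$|A^j|=\frac{t|z_j|}{\operatorname{dist}(x,X)}<1.$$
On the complete graph, this is CPDN. ∎

### C. Proof of Corollary 1

(a) By (1), as $r\to\infty$ the ratio $\nu(X,rz)/r$ tends to $\max_\phi\phi z/\omega_X(\phi)$. This is the norm of $z$ whose unit ball is $X-X$. Thus (7) gives $\|z\|_{X-X}\le\max_j\|z\|_{Y_j-Y_j}$.

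(b) If $x\in Y_j^t$ for all $j$, then $x\in\sum_j\theta_jY_j^t=(\sum_j\theta_jY_j)^t$. This proves the first statement.

For the converse, let $X=[\underline x,\overline x]$ and $Y_j=[\underline y_j,\overline y_j]$ have widths $\omega$ and $\omega_j$. The intervals $Y_j^t$ have a common point, so (7) gives
$$\overline x+t\omega\ge\min_j(\overline y_j+t\omega_j)\quad\text{for all }t\ge0.$$
By homogeneity and continuity,
$$\min_j\big[\alpha(\overline y_j-\overline x)+\beta(\omega_j-\omega)\big]\le0\quad\text{for all }\alpha,\beta\ge0.$$

The minimax theorem now yields an average $J$ with width at most $\omega$ and upper endpoint at most $\overline x$. Symmetrically, there is an average $J'$ with width at most $\omega$ and lower endpoint at least $\underline x$.

If $J\not\subseteq X$, some convex combination of $J$ and $J'$ has lower endpoint exactly $\underline x$. Its width is at most $\omega$, so it lies in $X$.

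(c) For large $t$, we have $Y_1^t\subseteq Y_j^t$ for all $j$. Hence $Y_1^t\subseteq X^t$. Since $X^t$ is no wider than $Y_1^t$, the two are equal, and so $X=Y_1$.

Copying a narrowest interval satisfies (7) in each coordinate, and therefore for boxes. Its widths satisfy (6), so they are bounded. Theorem 2 applies from time 1 on, when all boxes are bodies.

(d) Write $\psi_j$ for the quadratic function that defines $Y_j$, so that $Y_j^t=\{\psi_j\le(1+2t)^2\}$. Let $\psi$ define the covariance intersection ellipsoid. Completing the square gives
$$\sum_j\theta_j\psi_j(x)=\psi(x)+\sum_j\theta_j\psi_j(c).$$
Hence $\psi\le\max_j\psi_j$, which implies (7).

Conversely, let an ellipsoid with matrix $Q'$ satisfy (7) for $m=2$. By (a), $z^\top Q'z\le\max_jz^\top Q_jz$ for all $z$. Proposition 1, with $M_j=Q_j-Q'$, gives $Q'\preceq\theta Q_1+(1-\theta)Q_2$ for some $\theta\in[0,1]$. ∎

### D. Proof of Theorem 3

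Suppose first that the output of $\Phi$ always contains all its inputs. Use the scalar plant (13) with two agents, $A^1=0$ and $A^2=2$. CPDN holds, but the widths are positive from time 1 on and at least double at each step.

Otherwise, there are a list with output $X=\Phi(Y_1,\dots,Y_m)$ and an index $h$ with $Y_h\not\subseteq X$. Choose $x^*\in\operatorname{int}Y_h\setminus X$. Choose a smooth function $\varphi$ with $0\le\varphi'\le1/2$ and $\varphi(x^*)=0$ that equals a constant $c\ne0$ on a neighborhood of $X$.

Put $a_h=0$, and choose the other numbers $a_j$ so that $x^*+a_jc\in\operatorname{int}Y_j$. For small $\epsilon>0$, the interval $J=[c-\epsilon,c+\epsilon]$ satisfies $x^*+a_jJ\subset\operatorname{int}Y_j$ for every $j$. There are then intervals $V^j$ with $0\in\operatorname{int}V^j$ and
$$x^*+a_jJ-V^j=Y_j.$$

On the complete graph, consider the plant
$$x_{1,k+1}=d_k,\qquad x_{2,k+1}=\varphi(x_{1,k})+w_k,\qquad y^j_k=-a_jx_{2,k}+d_k+v^j_k,$$
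with $|w_k|\le\epsilon$ and $v^j_k\in V^j$. Again there are no free gains.

The local map is $g^j(x)=(a_jx_2,\varphi(x_1))$. We take the monotone function $\varphi$ as the remainder in the decomposition of [3], so $[g^j]$ returns exact images. The rows of $\mathcal A^h$ have sums $0$ and $1/2$, so CPDN holds.

Take $x_k\equiv(x^*,0)$, $d_k\equiv x^*$ and zero noise. From the box $X\times J$, agent $j$ proposes $Y_j\times J$. Fusion returns $X\times J$, which does not contain the state. ∎

This failure is robust when $\Phi$ is continuous at the chosen list. Small noise translates the $Y_j$ only slightly, so the fused interval stays in the region where $\varphi=c$. The estimate then remains false under every sufficiently small noise sequence.

### E. Proof of Theorem 4

*Propagation of a violation.* Let $X$ be a nonempty box, let $x'$ be its nearest point to $x_k$, and put $u=|x_k-x'|$. The box $P^j_k(X)$ contains the cube of radius $\mu_k$ centered at $g^j(x',w_k)+\xi^j_k+\zeta^j_k$. By (3) and (4), this center is within $\mathcal A^ju$ of $x_{k+1}$. The entrywise distance from $x_{k+1}$ to $P^j_k(X)$ is therefore at most
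$$(\mathcal A^ju-\mu_k\mathbf1)^\oplus.\tag{14}$$

*Tags.* Let $\sigma_k$ be the selection made in Step i). Then
$$q_{k+1}=\sigma_k(\mathcal Aq_k+b)\le\sigma(\mathcal Aq_k+b)\quad\text{for every }\sigma.$$
Hence $\limsup_kq_k\le(I-\sigma\mathcal A)^{-1}\sigma b$ whenever $\rho(\sigma\mathcal A)<1$.

Let $\beta>0$ be the smallest entry of $b$. There is $Q>\beta$ with $\beta\mathbf1\le q_k\le Q\mathbf1$ for $k\ge1$. With $\lambda=1-\beta/Q$,
$$\sigma_k\mathcal Aq_k=q_{k+1}-\sigma_kb\le\lambda q_{k+1}.\tag{15}$$

*Anchors.* Let $u_k$ stack the entrywise distances from $x_k$ to the anchors, and let $e_k$ stack their widths. By (4) and (14), there is $\theta>0$, independent of $\tau$, the noise and the input, with $u_1\le\theta q_1$ and $e_1\le(1+\theta)q_1$. Induction using (4), (14) and (15) gives, for $k\ge1$,
$$u_{k+1}\le(\theta\lambda^kq_{k+1}-\mu_k\mathbf1)^\oplus,\qquad e_{k+1}\le(1+\theta\lambda^k)q_{k+1}.\tag{16}$$
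For $k\ge1$, each reported box lies in the corresponding anchor. This proves boundedness and (b).

Put $C=\theta Q$. If $\mu_{k_*}\ge C\lambda^{k_*}$, then (16) gives $u_{k_*+1}=0$, and (14) keeps the anchors correct afterwards. Such a $k_*$ exists for non-extremal noise.

A working copy restarted from correct anchors stays correct. The copy reported at a time $k\ge k_*+2\tau$ was restarted later than $k-2\tau$, hence no earlier than $k_*+1$. This proves (a).

*Tightness.* We use the standard contraction argument for monotone concave maps. Write (8) as $E_{k+1}=F_k(E_k)$. The map $F_k$ is monotone and concave, and $F_k(0)\ge\mu_k\mathbf1$.

Let $R=(1+\theta)Q$. By (16), it bounds the anchor widths for $k\ge1$. Each anchor interval at time $k+1$ has width at least $2\mu_k$, so $\mu_k\le R$.

All boxes are correct, so the replacement in Step ii) is never used. Between restarts, the errors $\hat E_k$ of a working copy satisfy
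$$\hat E_{k+1}\le F_k(\hat E_k),\qquad 0\le\hat E_{k+1}\le R\mathbf1.$$
The copy reported before time $2\tau$ has not been restarted, so monotonicity gives $E'_k\le E_k$ for those times.

Now suppose that $E_k\ge\gamma_k\hat E_k$ with $\gamma_k\in[0,1]$. By monotonicity and concavity,
$$E_{k+1}\ge\gamma_kF_k(\hat E_k)+(1-\gamma_k)F_k(0)\ge\Big(\gamma_k+(1-\gamma_k)\frac{\mu_k}{R}\Big)\hat E_{k+1}.$$
We may therefore take $1-\gamma_{k+1}=(1-\gamma_k)(1-\mu_k/R)$, starting from $\gamma=0$ at the restart. The reported copy was restarted at least $\tau$ steps earlier. The inequality $1-a\le e^{-a}$ now gives (c). ∎
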